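# Completeness and Complexity of Linear Temporal Justification Logics with Connecting Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extensions of Ghari's temporal justification logic $\mathsf{LPLTL}^{\mathsf P}$ by arbitrary sets of thirteen principles connecting justification and time. For every constant specification, we prove each extension sound and weakly complete for its Mkrtychev-style models. This solves Ghari's open problem about the principle (generalize). If each constant justifies a finite list of schemes, computable in polynomial time, then satisfiability is decidable. Depending on the principles, it lies in $\mathsf{PSPACE}$, $\mathsf{NEXP}$, $\mathsf{NEXP}^{\mathsf{NP}}$ or $\mathsf{TOWER}$. If, in addition, every axiom scheme has a constant that justifies exactly its instances, then all these bounds are tight.

## 1 Introduction

In logics of knowledge and linear time, assumptions about the evolution of knowledge, such as no forgetting and no learning, affect both the axioms [10] and the cost of reasoning [11]. Temporal justification logics replace the knowledge modality by the assertions $[t]_i\varphi$ of Artemov's Logic of Proofs $\mathsf{LP}$ [2], in which the term $t$ records the evidence of agent $i$ for $\varphi$. They were proposed by Bucheli [3] and developed by Bucheli, Ghari and Studer [4].

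Ghari [8] added past operators, obtaining $\mathsf{LPLTL}^{\mathsf P}$, and studied eleven connecting principles together with two further axioms, (jnf) and (jnl). (A journal version is [9]; our comparisons are with [8].) His completeness results cover the sets of the eleven principles that omit
$$\Box[t]_i\varphi\to[{\Uparrow}t]_i\Box\varphi,\tag{generalize}$$
and the set consisting of (jnf) and (jnl). The case of (generalize), on which his internalization theorems depend, is left open. He obtains completeness for this principle only after changing the language, so that each application operator is indexed by a formula.

We prove completeness for every set $Ax$ of the thirteen principles, with ordinary application and an arbitrary constant specification (Theorem 5.5). We then turn to decidability, which is not addressed in [8]. Let $\mathcal C(Ax)$ be the class in the first applicable row of the following table.

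| $Ax$ contains | $\mathcal C(Ax)$ |
|---|---|
| (jnf) or (jnl) | $\mathsf{TOWER}$ |
| (generalize) or ($\boxminus$-generalize) | $\mathsf{NEXP}^{\mathsf{NP}}$ |
| ($\Box$-access) or ($\boxminus$-access) | $\mathsf{NEXP}$ |
| none of these | $\mathsf{PSPACE}$ |

Satisfiability belongs to $\mathcal C(Ax)$ whenever each constant justifies a finite list of schemes computable in polynomial time (Theorem 6.5). It is hard for $\mathcal C(Ax)$ whenever every axiom scheme has a constant that justifies exactly its instances (Theorem 7.8). Some axiomatically appropriate constant specifications satisfy both conditions.

We build on several known ideas. Least evidence functions go back to Mkrtychev [16] and are also used in [8]. Treating non-temporal formulas as atoms is standard in temporalization [7]. The use of unification is due to Kuznets [13] and Krupski [12]. Under comparable assumptions on the constant specification, satisfiability in $\mathsf{LP}$ is $\Sigma^p_2$-complete [13, 15, 5], and Achilleos [1] found a $\mathsf{NEXP}$-complete multi-agent justification logic without time. As in [5, 1], our lower bounds make terms carry out computations. We also use the small model theorem of Etessami, Vardi and Wilke [6] and Stockmeyer's nested counters [20].

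## 2 Language

Fix agents $1,\dots,h$ and countably infinite sets of justification constants, justification variables and atomic propositions. *Terms* are formed from constants and variables by $!$, $+$, $\cdot$ and the operators that occur in the chosen connecting principles. The height of $t$ is written $\mathrm{ht}(t)$; constants and variables have height $0$. *Formulas* are given by
$$\varphi::=P\mid\bot\mid\varphi\to\varphi\mid\bigcirc\varphi\mid\ominus_w\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal S\,\varphi\mid[t]_i\varphi .$$
Here $\ominus_w$ is the weak previous operator. Besides the Boolean abbreviations we use
$$\ominus_s\varphi:=\neg{\ominus_w}\neg\varphi,\quad\Diamond\varphi:=\top\,\mathcal U\,\varphi,\quad\Box\varphi:=\neg\Diamond\neg\varphi,\quad\Diamond^-\varphi:=\top\,\mathcal S\,\varphi,\quad\boxminus\varphi:=\neg\Diamond^-\neg\varphi .$$
The set of subformulas of $\chi$ is $\mathsf{Sub}(\chi)$, where $\varphi$ counts as a subformula of $[t]_i\varphi$.

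An *atom* is an atomic proposition or an *assertion* $[t]_i\varphi$. A *trace* is a map $w$ from $\mathbb N$ to sets of atoms. The relation $w,n\Vdash\varphi$ is ordinary temporal truth, with assertions left unanalysed. Its non-Boolean clauses are:

- $w,n\Vdash a$ iff $a\in w(n)$, for an atom $a$;
- $w,n\Vdash\bigcirc\varphi$ iff $w,n+1\Vdash\varphi$;
- $w,n\Vdash\ominus_w\varphi$ iff $n=0$ or $w,n-1\Vdash\varphi$;
- $w,n\Vdash\varphi\,\mathcal U\,\psi$ iff $\psi$ holds at some $m\ge n$ and $\varphi$ holds throughout $[n,m)$;
- $w,n\Vdash\varphi\,\mathcal S\,\psi$ iff $\psi$ holds at some $m\le n$ and $\varphi$ holds throughout $(m,n]$.

Two formulas are *equivalent* if they hold at the same positions of every trace. The *depth* of a formula is the nesting depth of its temporal operators outside assertions.

## 3 Axioms

### Temporal Logic

The system $\mathsf{LTL}^{\mathsf P}$ has all propositional tautologies, modus ponens, and the distribution axiom and necessitation rule for each of $\bigcirc,\ominus_w,\Box,\boxminus$. Its remaining axioms are
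$$\begin{gathered}
\bigcirc\neg\varphi\leftrightarrow\neg{\bigcirc}\varphi,\qquad\ominus_s\varphi\to\ominus_w\varphi,\qquad\Diamond^-{\ominus_w}\bot,\qquad\varphi\to\bigcirc{\ominus_s}\varphi,\qquad\varphi\to\ominus_w{\bigcirc}\varphi,\\
\Box(\varphi\to\bigcirc\varphi)\to(\varphi\to\Box\varphi),\qquad\boxminus(\varphi\to\ominus_w\varphi)\to(\varphi\to\boxminus\varphi),\\
\varphi\,\mathcal U\,\psi\to\neg\Box\neg\psi,\qquad\varphi\,\mathcal U\,\psi\leftrightarrow\psi\vee(\varphi\wedge\bigcirc(\varphi\,\mathcal U\,\psi)),\\
\varphi\,\mathcal S\,\psi\to\neg{\boxminus}\neg\psi,\qquad\varphi\,\mathcal S\,\psi\leftrightarrow\psi\vee(\varphi\wedge\ominus_s(\varphi\,\mathcal S\,\psi)).
\end{gathered}$$
We only use its soundness and completeness [14, 8]: it proves exactly the formulas that hold at every position of every trace.

**Remark 3.1.** In [8] the consequents $\neg\Box\neg\psi$ and $\neg{\boxminus}\neg\psi$ are printed as $\Diamond\psi$ and $\Diamond^-\psi$. They have to be read as duals, as $\Diamond$ is in [3], for the induction rules of [8] to be derivable. Under the literal reading one could interpret $\varphi\,\mathcal U\,\bot$ as $\Box\varphi$, and even $\neg\Diamond\bot$ would be unprovable.

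### Justification Logic and Connecting Principles

The logic $\mathsf{LPLTL}^{\mathsf P}$ adds (reflexivity) $[t]_i\varphi\to\varphi$ and the axioms in the first three rows below. The other thirteen rows are the *connecting principles*. The agent index is the same throughout a row and is omitted.

Each row also determines *evidence rules* $\beta\rhd a$, one for each instance. Where no rule is displayed, it is the axiom with its main implication replaced by $\rhd$.

| Name | Axiom | Evidence rule |
|---|---|---|
| application | $[t](\varphi\to\psi)\to([s]\varphi\to[t\cdot s]\psi)$ | $[t](\varphi\to\psi)\wedge[s]\varphi\rhd[t\cdot s]\psi$ |
| sum | $[t]\varphi\to[t+s]\varphi$, $\ [s]\varphi\to[t+s]\varphi$ | |
| positive introspection | $[t]\varphi\to[!t][t]\varphi$ | |
| generalize | $\Box[t]\varphi\to[{\Uparrow}t]\Box\varphi$ | |
| $\boxminus$-generalize | $\boxminus[t]\varphi\to[{\Uparrow_P}t]{\boxminus}\varphi$ | |
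| $\Box$-access | $[t]\Box\varphi\to\Box[{\Downarrow}t]\varphi$ | $\Diamond^-[t]\Box\varphi\rhd[{\Downarrow}t]\varphi$ |
| $\boxminus$-access | $[t]{\boxminus}\varphi\to\boxminus[{\Downarrow_P}t]\varphi$ | $\Diamond[t]{\boxminus}\varphi\rhd[{\Downarrow_P}t]\varphi$ |
| $\bigcirc$-access | $[t]\Box\varphi\to[{\downarrow}t]{\bigcirc}\varphi$ | |
| $\ominus_w$-access | $[t]{\boxminus}\varphi\to[{\downarrow_P}t]{\ominus_w}\varphi$ | |
| $\bigcirc$-right | $[t]{\bigcirc}\varphi\to\bigcirc[{\Rrightarrow}t]\varphi$ | $\ominus_s[t]{\bigcirc}\varphi\rhd[{\Rrightarrow}t]\varphi$ |
| $\bigcirc$-left | $\bigcirc[t]\varphi\to[{\Lleftarrow}t]{\bigcirc}\varphi$ | |
| $\ominus_w$-right | $[t]{\ominus_w}\varphi\to\ominus_w[{\Rightarrow_P}t]\varphi$ | $\bigcirc[t]{\ominus_w}\varphi\rhd[{\Rightarrow_P}t]\varphi$ |
| $\ominus_s$-right | $[t]{\ominus_s}\varphi\to\ominus_s[{\Rrightarrow_P}t]\varphi$ | $\bigcirc[t]{\ominus_s}\varphi\rhd[{\Rrightarrow_P}t]\varphi$ |
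| $\ominus_s$-left | $\ominus_s[t]\varphi\to[{\Lleftarrow_P}t]{\ominus_s}\varphi$ | |
| jnf | $[t]\varphi\,\mathcal S\,[s]\psi\to[nf(t,s)]\,([t]\varphi\,\mathcal S\,[s]\psi)$ | |
| jnl | $[t]\varphi\,\mathcal U\,[s]\psi\to[nl(t,s)]\,([t]\varphi\,\mathcal U\,[s]\psi)$ | |

Fix a set $Ax$ of connecting principles. A *constant specification* $\mathsf{CS}$ is a set of formulas $[c_k]_{i_k}\cdots[c_1]_{i_1}\varphi$, where $k\ge1$, the $c_j$ are constants, and $\varphi$ is an axiom of $\mathsf{LPLTL}^{\mathsf P}$ or an instance of a member of $Ax$. It must be closed under deleting the outermost prefix when $k>1$. It is *axiomatically appropriate* if it contains such a formula for every axiom and every nonempty sequence of agents.

The logic $\mathsf L=\mathsf{LPLTL}^{\mathsf P}(Ax)_{\mathsf{CS}}$ extends $\mathsf{LPLTL}^{\mathsf P}$ by $Ax$ and by the members of $\mathsf{CS}$. Derivability in $\mathsf L$ is written $\vdash$. The evidence rules of $\mathsf L$ are those of the first three rows, those of $Ax$, and $\top\rhd a$ for $a\in\mathsf{CS}$.

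**Lemma 3.2.**
1. Suppose that $\vdash\gamma$, and that $\varphi$ holds everywhere in each trace in which $\gamma$ holds everywhere. Then $\vdash\varphi$.
2. If $\beta\rhd a$ is an evidence rule of $\mathsf L$, then $\vdash\beta\to a$.

*Proof.* 1. The formula $\Box{\boxminus}\gamma\to\varphi$ holds at all positions of all traces, so it is provable. Its antecedent follows from $\gamma$ by necessitation.

2. This is trivial for $a\in\mathsf{CS}$. Otherwise apply item 1, with the corresponding axiom instance as $\gamma$. For example, if $b\to\Box a$ holds everywhere in a trace, then so does $\Diamond^-b\to a$. ∎

## 4 Semantics

A trace is *closed* if $\beta\to a$ holds everywhere in it for every evidence rule $\beta\rhd a$ of $\mathsf L$.

**Definition 4.1.** An $\mathsf L$-*model* $\mathcal M=(r,S,\mathcal E_1,\dots,\mathcal E_h,\nu)$ consists of a set $S$, a run $r:\mathbb N\to S$, a valuation $\nu$ on $S$, and functions $\mathcal E_i$ that assign a set of formulas to each state and term. The trace
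$$n\mapsto\{[t]_i\varphi\mid\varphi\in\mathcal E_i(r(n),t)\}$$
is required to be closed. Truth is defined by the Boolean and temporal clauses above, together with
$$\begin{aligned}
(\mathcal M,n)&\models P&&\text{iff } P\in\nu(r(n)),\\
(\mathcal M,n)&\models[t]_i\varphi&&\text{iff }\varphi\in\mathcal E_i(r(n),t)\text{ and }(\mathcal M,n)\models\varphi.
\end{aligned}$$
A formula is *satisfiable* if it is true at some time in some $\mathsf L$-model.

Written out rule by rule, closedness is the list of evidence conditions in [8]. For (generalize), it says that $\Box\varphi\in\mathcal E_i(r(n),{\Uparrow}t)$ whenever $\varphi\in\mathcal E_i(r(m),t)$ for all $m\ge n$.

In every rule $\beta\rhd[t]_i\varphi$, the premise $\beta$ has depth at most $1$ and is monotone in its atoms. These atoms are assertions about immediate subterms of $t$. The following is therefore a recursion on $\mathrm{ht}(t)$.

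**Definition 4.2.** The *closure* $w^*$ of a trace $w$ has the same atomic propositions as $w$. An assertion $a=[t]_i\varphi$ belongs to $w^*(n)$ iff $a\in w(n)$ or $w^*,n\Vdash\beta$ for some evidence rule $\beta\rhd a$.

The model $\mathcal M_w$ has $S=\mathbb N$, $r(n)=n$, the valuation given by $w$, and $\mathcal E_i(n,t)=\{\varphi\mid[t]_i\varphi\in w^*(n)\}$.

The trace $w^*$ is closed, so $\mathcal M_w$ is an $\mathsf L$-model. By monotonicity and induction on terms, every closed trace that contains $w$ pointwise also contains $w^*$.

## 5 Soundness and Completeness

**Lemma 5.1 (Soundness, cf. [8]).** Every theorem of $\mathsf L$ is true at all times in all $\mathsf L$-models.

*Proof.* The temporal part and (reflexivity) are immediate. For each axiom of the table, its rule supplies the evidence demanded by the consequent, and the truth of the justified formula follows from the truth of the antecedent. In ($\ominus_s$-right), the truth of $\ominus_s\varphi$ also ensures that there is a previous time. Members of $\mathsf{CS}$ are true by induction on the number of prefixes. ∎

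Fix a formula $\chi$, and let $A$ be the finite set of assertions in $\mathsf{Sub}(\chi)$. A $\chi$-*trace* is a trace that uses only atoms from $\mathsf{Sub}(\chi)$.

An assertion $[t\cdot s]_i\psi$ is the conclusion of infinitely many rules, so no finite extension of $A$ contains all relevant premises. Indexed application removes this difficulty by changing the language. We show instead that only finitely many of the premises can be distinguished over $A$.

**Lemma 5.2 (Definability).** For every assertion $a=[t]_i\varphi$, whether or not it lies in $A$, there is a formula $D_a$ of depth at most $\mathrm{ht}(t)$, with atoms in $A$, such that:

1. $\vdash D_a\to a$;
2. for every $\chi$-trace $w$ and every $n$, we have $a\in w^*(n)$ iff $w,n\Vdash D_a$.

*Proof.* For each $k$ there are only finitely many pairwise inequivalent formulas of depth at most $k$ with atoms in $A$. Let $F_k$ be their number. Then $F_0=2^{2^{|A|}}$. A formula of depth at most $k+1$ is a Boolean combination of atoms and of formulas $\bigcirc\alpha$, $\ominus_w\alpha$, $\alpha\,\mathcal U\,\alpha'$, $\alpha\,\mathcal S\,\alpha'$, where $\alpha,\alpha'$ have depth at most $k$. Hence
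$$F_{k+1}\le2^{2^{|A|+2F_k+2F_k^2}}.\tag{1}$$

We now use induction on $\mathrm{ht}(t)$, for all $\varphi$ simultaneously. For a rule $\beta\rhd a$, obtain $\beta^D$ from $\beta$ by replacing each atom $b$ by $D_b$. Its depth is at most $\mathrm{ht}(t)$. So there are finitely many rules $\beta_1\rhd a,\dots,\beta_m\rhd a$ such that every $\beta^D$ is equivalent to some $\beta_j^D$. Let $D_a$ be the disjunction of the $\beta_j^D$, with $a$ as an additional disjunct if $a\in A$. The empty disjunction is $\bot$.

For item 1, we have $\vdash\beta_j\to a$ by Lemma 3.2(2), and $\vdash D_b\to b$ for the atoms $b$ of $\beta_j$ by the induction hypothesis. If these implications hold everywhere in a trace, then so does $\beta_j^D\to a$, by monotonicity. Lemma 3.2(1) gives $\vdash\beta_j^D\to a$, and thus $\vdash D_a\to a$.

For item 2, the induction hypothesis shows that $w^*,n\Vdash\beta$ iff $w,n\Vdash\beta^D$, for every rule $\beta\rhd a$. Moreover, $a\in w(n)$ is possible only if $a\in A$. The claim now follows from Definition 4.2. ∎

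**Definition 5.3.** A *witness* for $\chi$ is a $\chi$-trace $w$ such that:

- **(W1)** if $[t]_i\varphi\in w(n)$, then $w,n\Vdash\varphi$;
- **(W2)** if $a\in A$ and $a\in w^*(n)$, then $a\in w(n)$;
- **(W3)** $w,n\Vdash\chi$ for some $n$.

By Lemma 5.2(2), a $\chi$-trace satisfies (W1) and (W2) iff the formula
$$\Theta:=\bigwedge_{a=[t]_i\varphi\in A}\big((a\to\varphi)\wedge(D_a\to a)\big)$$
holds everywhere in it. By (reflexivity) and Lemma 5.2(1), $\vdash\Theta$.

**Lemma 5.4 (Truth Lemma).** If $w$ is a witness for $\chi$ and $\psi\in\mathsf{Sub}(\chi)$, then $(\mathcal M_w,n)\models\psi$ iff $w,n\Vdash\psi$.

*Proof.* We use induction on $\psi$. The only nontrivial case is $\psi=[t]_i\varphi$. This formula is true at $n$ iff $\psi\in w^*(n)$ and $(\mathcal M_w,n)\models\varphi$. By (W2) and the induction hypothesis, this means that $\psi\in w(n)$ and $w,n\Vdash\varphi$. By (W1), the second condition follows from the first. ∎

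**Theorem 5.5 (Soundness and completeness).** Let $Ax$ be any set of connecting principles and $\mathsf{CS}$ any constant specification. For every formula $\chi$ the following are equivalent:

1. $\nvdash\neg\chi$;
2. $\chi$ has a witness;
3. $\chi$ is satisfiable.

Consequently, a formula is provable in $\mathsf{LPLTL}^{\mathsf P}(Ax)_{\mathsf{CS}}$ iff it is true at all times in all models of this logic.

*Proof.* Assume 1. Since $\vdash\Theta$, Lemma 3.2(1) yields a trace in which $\Theta$ holds everywhere and $\chi$ holds somewhere. Deleting the atoms outside $\mathsf{Sub}(\chi)$ affects neither formula and leaves a witness. Lemma 5.4 shows that 2 implies 3, and Lemma 5.1 shows that 3 implies 1. ∎

**Remark 5.6.** With identity accessibility relations, $\mathcal M_w$ is an interpreted system in the sense of [8], with the same true formulas. Thus $\mathsf L$ is also complete for every class of interpreted systems that contains these systems and for which $\mathsf L$ is sound.

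## 6 Upper bounds

A *scheme* is built like a formula, but may contain metavariables for formulas and for terms.

**Definition 6.1.** $\mathsf{CS}$ is *efficient* if, given $c$ and $i$, one can compute in polynomial time a finite list of schemes whose instances are exactly the formulas $\varphi$ with $[c]_i\varphi\in\mathsf{CS}$.

We use the description of $\mathsf{NEXP}^{\mathsf{NP}}$ by machines that run in time $2^{\mathrm{poly}(n)}$ and make first existential and then universal choices. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class $\mathsf{TOWER}$ consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Hardness refers to elementary reductions for $\mathsf{TOWER}$ [18], and to polynomial-time reductions for the other classes.

A sequence is $(p,q)$-*periodic*, where $q\ge1$, if its values at $n$ and $n+q$ agree for all $n\ge p$. We use two known facts about a formula $\varphi$ and traces over its atoms.

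- **(F1)** The traces satisfying $\varphi$ at $0$ are recognized by a Büchi automaton whose states have length polynomial in $|\varphi|$, and whose initial states, accepting states and transitions are recognizable in polynomial time. If such a trace exists, there is a $(p,q)$-periodic one with $p+q\le2^{\mathrm{poly}(|\varphi|)}$ [19, 14, 22].
- **(F2)** Suppose that $\varphi$ has $m$ atoms and depth $k$, and uses $\mathcal U$ and $\mathcal S$ only in the forms $\Diamond$ and $\Diamond^-$. Then the last bound can be replaced by $2^{\mathrm{poly}(m+k)}$, independently of $|\varphi|$ [6].

In this section $\ell:=|\chi|$.

**Lemma 6.2.** A satisfiable formula $\chi$ has a $(p,q)$-periodic witness with $p+q\le\mathrm{tow}(O(\ell))$. If $Ax$ contains neither (jnf) nor (jnl), it has one with $p+q\le2^{\mathrm{poly}(\ell)}$.

*Proof.* The witnesses are the $\chi$-traces that satisfy $\Box\Theta\wedge\Diamond\chi$ at $0$. By (1), taking disjunctive normal forms at each depth, every $D_a$ with $a\in A$ is equivalent to a formula of length $\mathrm{tow}(O(\ell))$. The first claim follows from (F1).

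Without (jnf) and (jnl), the formulas $D_a$ constructed in Lemma 5.2 have the form required in (F2). We eliminate the remaining binary temporal operators by renaming. Take a fresh proposition $Q_\psi$ for every non-atomic $\psi\in\mathsf{Sub}(\chi)$, and put $Q_a:=a$ for atoms. Let $\Delta$ be the conjunction of the defining equivalences for $\bot,\to,\bigcirc,\ominus_w$, such as $Q_{\bigcirc\psi}\leftrightarrow\bigcirc Q_\psi$, and of the formulas
$$\begin{gathered}
Q_{\psi\,\mathcal U\,\psi'}\leftrightarrow Q_{\psi'}\vee(Q_\psi\wedge\bigcirc Q_{\psi\,\mathcal U\,\psi'}),\qquad Q_{\psi\,\mathcal U\,\psi'}\to\Diamond Q_{\psi'},\\
Q_{\psi\,\mathcal S\,\psi'}\leftrightarrow Q_{\psi'}\vee(Q_\psi\wedge\ominus_sQ_{\psi\,\mathcal S\,\psi'}).
\end{gathered}$$
Then $\Delta$ holds everywhere iff each $Q_\psi$ agrees with $\psi$ everywhere. Obtain $\Theta'$ from $\Theta$ by replacing each conjunct $a\to\varphi$ by $a\to Q_\varphi$. The formula $\Box(\Delta\wedge\Theta')\wedge\Diamond Q_\chi$ has $O(\ell)$ atoms and depth $O(\ell)$. Apply (F2) and erase the fresh propositions. ∎

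**Lemma 6.3.** In a $(p,q)$-periodic trace, the truth values of a formula of depth at most $k$ are $(p+kq,q)$-periodic.

*Proof.* Boolean and future operators preserve the threshold, and $\ominus_w$ raises it by at most $1$. Suppose that $\alpha$ and $\alpha'$ have threshold $p_0$, and let $n\ge p_0+q$. The intervals $(n-q,n]$ and $(n,n+q]$ carry the same values of $\alpha$ and $\alpha'$. If they contain a position satisfying $\alpha'\vee\neg\alpha$, the last such position determines the value of $\alpha\,\mathcal S\,\alpha'$ at the right endpoint. Otherwise $\alpha\,\mathcal S\,\alpha'$ is constant on $[n,n+q]$. In both cases its values at $n$ and $n+q$ agree. ∎

It remains to check (W2) without constructing the formulas $D_a$. Let $\mathsf{CS}$ be efficient, let $w$ be a $(p,q)$-periodic $\chi$-trace, and put $p':=p+\ell q$. By Lemmas 5.2 and 6.3, the condition $b\in w^*(n)$ is $(p',q)$-periodic for every assertion $b$ whose term has height at most $\ell$. When a premise built from such assertions is evaluated at $n$, its future quantifiers may therefore be restricted to positions at most $\max(n,p')+q$.

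After this restriction, fix a value for the existential quantifier in the truth condition of the premise, if there is one. What remains is a finite conjunction of statements $b\in w^*(m)$. We call the list of these pairs $(b,m)$ a *support* of the premise at $n$. For example, the supports of $b\,\mathcal U\,b'$ are the lists
$$(b,n),\dots,(b,m-1),(b',m)\qquad\text{with } n\le m\le\max(n,p')+q.$$
The premise $\top$ has the empty support, and $\ominus_sb$ has no support at $0$. Supports depend only on the shape of the premise, so they make sense for schemes.

A *skeleton* for $[t]_i\varphi\in A$ at $n$ is a finite tree whose nodes carry a term $s$ and a position $m$, the root carrying $t$ and $n$. Each node is of one of two kinds.

- It is a leaf labelled by an assertion $[s]_i\psi\in w(m)$ or, if $s$ is a constant, by $[s]_i\sigma$ with $\sigma$ in the list for $s$ and $i$. The label is its *conclusion*.
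- It is labelled by a rule of $\mathsf L$ from the table whose conclusion has the term $s$, with $\varphi,\psi$ left as metavariables, and by a support of its premise at $m$. It has one child for each pair $([s']_i\sigma,m')$ of the support, and this child carries $s'$ and $m'$.

The metavariables of distinct nodes are renamed apart. For each child, equate $\sigma$ with the justified formula in the conclusion of that child. Also equate the given formula $\varphi$ with the justified formula in the conclusion of the root. The skeleton is *solvable* if these equations have a common solution. This is a unification problem, decidable in time polynomial in the size of the skeleton [17].

**Lemma 6.4.** Let $a\in A$ and $n<p'+q$, and put $T:=p+(2\ell+1)q$.

1. $a\in w^*(n)$ iff there is a solvable skeleton for $a$ at $n$.
2. Every such skeleton uses only positions at most $T$ and has at most $(T+2)^{\ell+1}$ nodes.
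3. If $Ax$ contains none of (generalize), ($\boxminus$-generalize), (jnf), (jnl), then it has at most $\ell$ nodes.

*Proof.* A solution instantiates each rule label to an evidence rule. By induction from the leaves, the instantiated conclusion of a node at position $m$ lies in $w^*(m)$. Conversely, if $a\in w^*(n)$, unfold Definition 4.2, choosing at each step an applicable rule and a true support. The heights of the terms decrease, and the chosen instances solve the resulting equations.

Each step down the tree increases the maximum of $p'$ and the current position by at most $q$. The tree has height at most $\ell$, and a node has at most $T+2$ children. This gives item 2. Under the hypothesis of item 3, a support contains at most one pair for each occurrence of an immediate subterm. ∎

**Theorem 6.5 (Upper bounds).** If $\mathsf{CS}$ is efficient, then satisfiability for $\mathsf{LPLTL}^{\mathsf P}(Ax)_{\mathsf{CS}}$ belongs to $\mathcal C(Ax)$. In particular, the logic is decidable.

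*Proof.* By Theorem 5.5 we have to decide whether $\chi$ has a witness. For a $(p,q)$-periodic trace it suffices to check (W1)–(W3) at positions $n<p'+q$. Conditions (W1) and (W3) take time polynomial in $T$. Condition (W2) says that no $a\in A\setminus w(n)$ has a solvable skeleton at $n$.

*The class $\mathsf{TOWER}$.* Enumerate all periodic traces within the first bound of Lemma 6.2, and all their skeletons. This takes time $\mathrm{tow}(O(\ell))$.

*The class $\mathsf{NEXP}^{\mathsf{NP}}$.* Guess a trace within the second bound of Lemma 6.2. Then $T$ and $(T+2)^{\ell+1}$ are at most $2^{\mathrm{poly}(\ell)}$. Check (W2) by choosing $a$, $n$ and a skeleton universally.

*The class $\mathsf{NEXP}$.* Guess the trace as before. By Lemma 6.4(3) there are only $2^{\mathrm{poly}(\ell)}$ skeletons, so (W2) can be checked deterministically.

*The class $\mathsf{PSPACE}$.* Now a premise evaluated at $m$ refers only to $m-1$, $m$ and $m+1$. Skeletons therefore make sense, and Lemma 6.4(1) holds, for arbitrary $\chi$-traces and positions. A skeleton at $n$ has at most $\ell$ nodes, all within distance $\ell$ of $n$.

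Thus (W2) is checked by an automaton that stores the last $2\ell+1$ letters, with blanks before time $0$, and tests all skeletons for the middle position. Its transitions are computable in polynomial space. Conditions (W1) and (W3) are expressed by a formula of polynomial length, to which (F1) applies. Nonemptiness of the product of the two automata is decidable in polynomial space, by guessing a path to an accepting cycle one state at a time. ∎

## 7 Lower bounds

One agent suffices for the lower bounds, and we omit its index. An *axiom scheme* is a scheme all of whose instances are axioms of $\mathsf{LPLTL}^{\mathsf P}(Ax)$. This includes every scheme of tautologies.

**Definition 7.1.** $\mathsf{CS}$ is *separating* if for every axiom scheme $\sigma$ there is a constant $c_\sigma$ such that $[c_\sigma]\varphi\in\mathsf{CS}$ iff $\varphi$ is an instance of $\sigma$.

This is a strong form of the combination of schematic injectivity and axiomatic appropriateness used in [15, 5]. We need it only for a fixed finite set of schemes.

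**Example 7.2.** Generate a set of schemes by starting with all axiom schemes and adding $[c_\sigma]_i\sigma$, for every agent $i$, whenever $\sigma$ has been generated. Let $c_\sigma$ justify exactly the instances of $\sigma$, for every agent. Let the name of $c_\sigma$ spell out $\sigma$ and the way it was generated, including a truth table in the case of a tautology. Other constants justify nothing. This constant specification is efficient, separating and axiomatically appropriate.

### 7.1 Queries

We use terms as *data*. Fix a constant $o$, and write $(d,e)$ for the term $d+e$, regarded as an ordered pair. *Queries* are given by
$$\alpha::=\theta\mid x=o\mid x=(x',x'')\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\exists x\,\alpha\mid\Box\alpha\mid\boxminus\alpha\mid\Diamond\alpha\mid\Diamond^-\alpha\mid\alpha\,\mathcal U\,\alpha\mid\alpha\,\mathcal S\,\alpha .$$
Here $\theta$ is a *test*, that is, a formula without assertions. Negation occurs only inside tests. Queries are evaluated at positions of traces in the obvious way. The variables range over data and keep their values over time, and equality is syntactic identity.

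An $O$-*query* is a query whose only temporal operator outside tests is $O$. To each operator we assign a principle:

| $\Box$ | $\boxminus$ | $\Diamond$ | $\Diamond^-$ | $\mathcal U$ | $\mathcal S$ |
|---|---|---|---|---|---|
| generalize | $\boxminus$-generalize | $\boxminus$-access | $\Box$-access | jnl | jnf |

**Lemma 7.3.** Let $\mathsf{CS}$ be separating, and let $Ax$ contain the principle assigned to $O$. From a closed $O$-query $\alpha$ one can compute in polynomial time a formula that is satisfiable iff $\alpha$ is false at some position of some trace.

*Proof.* Choose distinct justification variables $z$ and $y_\theta$, one $y_\theta$ for each test $\theta$ of $\alpha$. Put
$$H:=[z]\Box\top\wedge[z]{\boxminus}\top\wedge\bigwedge_\theta([y_\theta]\top\leftrightarrow\theta).$$
Let $v$ be a trace without assertions. Extend it to a trace $w$ by adding $[z]\Box\top$ and $[z]{\boxminus}\top$ everywhere, and $[y_\theta]\top$ wherever $\theta$ holds.

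Say that $t$ *yields* $\varphi$ at $n$ if $[t]\varphi\in w^*(n)$. All assertions in $w$ concern variables. Hence a constant yields exactly what $\mathsf{CS}$ prescribes, and a compound term yields exactly what its evidence rules produce. Put
$$\langle e\rangle:=\bot\to[e]\bot,\qquad\|t\|_n:=\{e\mid t\text{ yields }\langle e\rangle\text{ at }n\}.$$

Suppose that the scheme $\tau$ has the form $\langle\cdot\rangle$ or is one of $\sigma_1,\dots,\sigma_k$. Then $\sigma_1\to(\cdots\to(\sigma_k\to\tau))$ is a scheme of tautologies, so it has a constant $c$ as in Definition 7.1. Write
$$\{\sigma_1,\dots,\sigma_k\,/\,\tau\}(t_1,\dots,t_k):=(\cdots(c\cdot t_1)\cdots)\cdot t_k .$$
At $n$, this term yields exactly the instances $\tau\rho$ for substitutions $\rho$ such that each $t_j$ yields $\sigma_j\rho$ at $n$. Below, $X,Y,E$ are term metavariables.

For each subquery $\gamma$, with free variables among a list $x_1,\dots,x_k$, we construct a term $t_\gamma$, independent of $v$, with the following property. For all data $d_1,\dots,d_k$ and $e=(d_1,(d_2,\dots(d_k,o)\dots))$,
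$$e\in\|t_\gamma\|_n\quad\text{iff}\quad\gamma(d_1,\dots,d_k)\text{ holds at position }n\text{ of }v.\tag{2}$$

First define
$$\pi_1:=\{\,/\,\langle(X,(X,E))\rangle\},\qquad\pi_{j+1}:=\{\langle(X,E)\rangle\,/\,\langle(X,(Y,E))\rangle\}(\pi_j).$$
By induction on $j\le k$, we have $(d,e)\in\|\pi_j\|_n$ iff $d=d_j$. Now put
$$\begin{aligned}
t_\theta&:=\{\top\,/\,\langle E\rangle\}(y_\theta),\\
t_{x_j=o}&:=\{\langle(o,E)\rangle\,/\,\langle E\rangle\}(\pi_j),\\
t_{x_j=(x_l,x_m)}&:=\{\langle((X,Y),E)\rangle,\langle(X,E)\rangle,\langle(Y,E)\rangle\,/\,\langle E\rangle\}(\pi_j,\pi_l,\pi_m),\\
t_{\gamma\wedge\delta}&:=\{\langle E\rangle,\langle E\rangle\,/\,\langle E\rangle\}(t_\gamma,t_\delta),\\
t_{\gamma\vee\delta}&:=t_\gamma+t_\delta,\\
t_{\exists x\gamma}&:=\{\langle(X,E)\rangle\,/\,\langle E\rangle\}(t_\gamma),\\
t_{\Box\gamma}&:=\{\Box\langle E\rangle\,/\,\langle E\rangle\}({\Uparrow}t_\gamma),\\
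t_{\gamma\,\mathcal U\,\delta}&:=\{[X]\langle E\rangle\,\mathcal U\,[Y]\langle E\rangle\,/\,\langle E\rangle\}(nl(t_\gamma,t_\delta)).
\end{aligned}$$
In the clause for $\exists x$, the variable $x$ is fresh and $t_\gamma$ is formed for the list $x,x_1,\dots,x_k$. In each clause, (2) follows directly from the induction hypothesis and the evidence rules. The clauses for $\boxminus$ and $\mathcal S$ use $\Uparrow_P$ and $nf$ in the same way.

The case of $\Diamond$ needs more care. The operator $\Downarrow_P$ accepts only formulas beginning with $\boxminus$, and necessitation need not be internalized. We obtain such formulas from the access axiom itself. Let $c_+$ be the constant for the first (sum) scheme and $c_\Downarrow$ the constant for ($\boxminus$-access). At every time, $!z$ yields $[z]{\boxminus}\top$. Hence, for every datum $e$, the term $c_+\cdot{!z}$ yields $[z+e]{\boxminus}\top$, and the term $u:=c_\Downarrow\cdot(c_+\cdot{!z})$ yields $\boxminus[{\Downarrow_P}(z+e)]\top$. With $\kappa:=[{\Downarrow_P}(X+E)]\top$, put
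$$s:=\{\langle E\rangle,\boxminus\kappa\,/\,\boxminus\kappa\}(t_\gamma,u),\qquad t_{\Diamond\gamma}:=\{\kappa\,/\,\langle E\rangle\}({\Downarrow_P}s).$$
At time $m$, the term $s$ yields $\boxminus[{\Downarrow_P}(d+e)]\top$ for some $d$ iff $e\in\|t_\gamma\|_m$. By the rule for $\Downarrow_P$, we get $e\in\|t_{\Diamond\gamma}\|_n$ iff $e\in\|t_\gamma\|_m$ for some $m\ge n$. This is (2). For $\Diamond^-$, replace $\boxminus$ and $\Downarrow_P$ by $\Box$ and $\Downarrow$.

The construction uses a fixed finite set of constants and uses each $t_\gamma$ once, so it takes polynomial time. Let
$$\chi:=\Box{\boxminus}H\wedge\neg[t_\alpha]\langle o\rangle .$$
If $\alpha$ is false at position $n$ of $v$, then $H$ is true throughout $\mathcal M_w$, and (2) gives $(\mathcal M_w,n)\models\chi$.

Conversely, let $(\mathcal M,n)\models\chi$, and let $v$ be the trace of atomic propositions of $\mathcal M$. The trace of all atoms true in $\mathcal M$ is closed, by Lemmas 3.2(2) and 5.1. It contains $w$, because $H$ is true at all times. Hence it contains $w^*$. So $o\notin\|t_\alpha\|_n$, and by (2) the query $\alpha$ is false at position $n$ of $v$. ∎

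To treat the two directions of time together, we pass to finite words. A *future* query has no past operators, even in its tests. We evaluate it on nonempty finite words, with $\bigcirc\theta$ false at the last position. A closed future query is *refutable* if it is false at the first position of some such word. The *mirror images* of $\bigcirc,\Box,\Diamond,\mathcal U$ are $\ominus_s,\boxminus,\Diamond^-,\mathcal S$.

**Lemma 7.4.** Let $\mathsf{CS}$ be separating and $O\in\{\Box,\Diamond,\mathcal U\}$. Suppose that $Ax$ contains the principle assigned to $O$ or to its mirror image. Then refutability of closed future $O$-queries reduces to satisfiability in polynomial time.

*Proof.* In the first case, take a fresh proposition $I$. Relativize $\alpha$, including its tests, by the clauses
$$(\bigcirc\theta)'=\bigcirc(I\wedge\theta'),\quad(\gamma\,\mathcal U\,\delta)'=\gamma'\,\mathcal U\,(I\wedge\delta'),\quad(\Diamond\gamma)'=\Diamond(I\wedge\gamma'),\quad(\Box\gamma)'=\Box(\neg I\vee\gamma').$$
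The test $\lambda:=I\wedge(I\,\mathcal U\,\Box\neg I)$ says that, from now on, $I$ marks a nonempty finite initial interval. Where $\lambda$ holds, $\alpha'$ has the value of $\alpha$ on the word carried by that interval. Apply Lemma 7.3 to $\neg\lambda\vee\alpha'$.

In the second case, replace all temporal operators of $\alpha$ by their mirror images. The result holds at position $n$ of $v$ iff $\alpha$ holds at the beginning of the word $v(n)v(n-1)\cdots v(0)$. Apply Lemma 7.3 again. ∎

We regard data as binary trees. For a bit string $u$, the subtree $d|_u$ is given by $d|_\varepsilon=d$ and $(d_0,d_1)|_{bu}=d_b|_u$, and is otherwise undefined. Using a complete binary tree, we see that:

$$\text{every map from }\{0,1\}^N\text{ to data has the form }u\mapsto d|_u\text{ for some datum }d.\tag{3}$$

Bits are represented by $\mathbf 0:=o$ and $\mathbf 1:=(o,o)$. The equation $x=\mathbf 1$ abbreviates $\exists y(y=o\wedge x=(y,y))$. For a test $\theta$, put
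$$\begin{aligned}
\mathrm{Bit}^\theta(x)&:=(\neg\theta\wedge x=\mathbf 0)\vee(\theta\wedge x=\mathbf 1),\\
\mathrm{Step}^\theta(x,y)&:=\exists x'\big((\neg\theta\wedge x=(y,x'))\vee(\theta\wedge x=(x',y))\big).
\end{aligned}$$
If $b$ is the current truth value of $\theta$, these say that $x$ represents $b$ and that $y=x|_b$, respectively.

### 7.2 Access and generalize

A *constraint* consists of numbers $m,k\ge1$ in unary and a Boolean formula $C(\bar x,\bar y)$, where $\bar x$ and $\bar y$ each list $m+1+k$ variables. A *solution* is a pair of maps $f:\{0,1\}^m\to\{0,1\}$ and $g:\{0,1\}^m\to\{0,1\}^k$ such that
$$C\big(a\,f(a)\,g(a),\ b\,f(b)\,g(b)\big)$$
is true for all $a\le b$ in lexicographic order.

**Lemma 7.5.** It is $\mathsf{NEXP}$-hard to decide whether a constraint has a solution. It is $\mathsf{NEXP}^{\mathsf{NP}}$-hard to decide whether some $f$ is the first component of no solution.

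*Proof.* Let $\mathcal N$ be a nondeterministic machine that reads an input $\xi$ and a bit string $\eta$ of length $2^{r(|\xi|)}$, where $r$ is a polynomial, and halts in $2^{\mathrm{poly}(|\xi|)}$ steps. Use the standard encoding of its computations by tilings of an exponential square [21]. An address $a$ names a cell, row by row, and $g(a)$ names its tile.

The formula $C$ says that the values of $g$ name tiles, that neighbouring tiles match, and that the last row is accepting. It also says that the first row is the initial configuration for $\xi$, with the first $2^{r(|\xi|)}$ values of $f$ as $\eta$ on a separate track. Each condition concerns at most two cells, and $C$ is computable from $\xi$ in polynomial time. Then $f$ extends to a solution iff $\mathcal N$ accepts $(\xi,\eta)$.

For a suitable $\mathcal N$, a given language in $\mathsf{NEXP}$ consists of those $\xi$ for which $\mathcal N$ accepts some $(\xi,\eta)$. Likewise, a given language in $\mathsf{NEXP}^{\mathsf{NP}}$ consists of those $\xi$ for which $\mathcal N$ fails to accept some $(\xi,\eta)$. ∎

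**Lemma 7.6.** Refutability is $\mathsf{NEXP}$-hard for future $\Diamond$-queries and $\mathsf{NEXP}^{\mathsf{NP}}$-hard for future $\Box$-queries.

*Proof.* Let $C$ be a constraint. The usual binary counter gives a test $\mathit{cnt}$ of polynomial size saying that the word has length $2^m$ and that $P_1,\dots,P_m$ spell the number of the current position. For a Boolean formula $B$, obtain $B^+$ from its negation normal form by replacing the literals $x$ and $\neg x$ by $x=\mathbf 1$ and $x=\mathbf 0$.

For the first claim, let $R(\bar x):=\bigwedge_{j\le m+1+k}\mathrm{Bit}^{P_j}(x_j)$ and consider
$$\neg\mathit{cnt}\vee\Diamond\exists\bar x\big(R(\bar x)\wedge\Diamond\exists\bar y\,(R(\bar y)\wedge(\neg C)^+)\big).$$
The words satisfying $\mathit{cnt}$ encode exactly the pairs $(f,g)$. The second disjunct says that $C$ fails for some $a\le b$. So the query is refutable iff $C$ has a solution.

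For the second claim, $f$ is still stored in the word, but $g$ is stored in data $\bar g=g_1,\dots,g_k$. Put
$$\begin{aligned}
\mathrm{Path}(u_0,u_m)&:=\exists u_1\cdots\exists u_{m-1}\bigwedge_{j\le m}\mathrm{Step}^{P_j}(u_{j-1},u_j),\\
R'(\bar g,\bar x)&:=\bigwedge_{j\le m+1}\mathrm{Bit}^{P_j}(x_j)\wedge\bigwedge_{l\le k}\mathrm{Path}(g_l,x_{m+1+l})\wedge\bigwedge_j(x_j=\mathbf 0\vee x_j=\mathbf 1),
\end{aligned}$$
and consider
$$\neg\mathit{cnt}\vee\exists\bar g\,\Box\exists\bar x\big(R'(\bar g,\bar x)\wedge\Box\exists\bar y\,(R'(\bar g,\bar y)\wedge C^+)\big).$$
Take a word satisfying $\mathit{cnt}$, and let $f$ be given by $P_{m+1}$. At position $a$, the query $R'$ says that $\bar x$ consists of bits and lists $a$, $f(a)$ and $g_1|_a,\dots,g_k|_a$. By (3), the second disjunct holds iff $f$ extends to a solution. So the query is refutable iff some $f$ extends to no solution. Now apply Lemma 7.5. ∎

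### 7.3 No forgetting and no learning

**Lemma 7.7.** Refutability of future $\mathcal U$-queries is $\mathsf{TOWER}$-hard.

*Proof.* Put $N_1=1$, $N_{k+1}=2^{N_k}$, $L_0=1$ and $L_k=N_kL_{k-1}$. We reduce from the following problem. Given a finite set $\mathcal T$ of tiles with coloured edges and a number $K\ge1$ in unary, can some rectangle of width $N_K$ and positive height be tiled so that adjacent edges match and the border is white? The standard encoding of computations [21], with the input built into the tiles, shows that this problem is $\mathsf{TOWER}$-hard.

*Blocks.* For $j\ge0$, the $j$-th $k$-*block* of a word is the interval $[jL_k,(j+1)L_k)$. For $k\ge1$ it consists of $N_k$ blocks of level $k-1$. For a test $\theta$, its $\theta$-*label* is the string of the $N_k$ truth values of $\theta$ at the first positions of these smaller blocks.

We use propositions $Q$, $M_l$ and $B_l$. A word is $k$-*correct* if:

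- its length is a multiple of $L_k$, and $Q$ holds exactly at the even positions;
- for $0\le l\le k$, the proposition $M_l$ holds exactly at the first positions of $l$-blocks;
- for $1\le l<k$, the $B_l$-label of the $j$-th $l$-block is $j\bmod N_{l+1}$ in binary, most significant bit first.

Being $1$-correct is expressed by a test $\theta_1$. For a query $\gamma$, define
$$\begin{aligned}
\mathrm X\gamma&:=\big(Q\wedge(Q\,\mathcal U\,(\neg Q\wedge\gamma))\big)\vee\big(\neg Q\wedge(\neg Q\,\mathcal U\,(Q\wedge\gamma))\big),\\
\mathrm{Next}_k\gamma&:=\mathrm X\big(\neg M_k\,\mathcal U\,(M_k\wedge\gamma)\big).
\end{aligned}$$
In a $k$-correct word, $\mathrm X\gamma$ says that $\gamma$ holds at the next position. Hence $\mathrm{Next}_k\gamma$ says that there is a next $k$-block and that $\gamma$ holds at its first position. We also use the tests
$$\begin{aligned}
\mathit{rest}_k(\theta)&:=\neg{\bigcirc}\big(\neg M_k\,\mathcal U\,(\neg M_k\wedge M_{k-1}\wedge\neg\theta)\big),&\mathit{inc}_k&:=B_k\leftrightarrow\neg\mathit{rest}_k(B_k),\\
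\mathit{zero}_k&:=M_k\wedge\neg B_k\wedge\mathit{rest}_k(\neg B_k),&\mathit{last}_k&:=M_k\wedge B_k\wedge\mathit{rest}_k(B_k).
\end{aligned}$$
In a $k$-correct word, $\mathit{rest}_k(\theta)$ says that $\theta$ holds at all later starts of $(k-1)$-blocks within the current $k$-block. So $\mathit{zero}_k$ and $\mathit{last}_k$ mark the starts of the $k$-blocks with $B_k$-labels $0\cdots0$ and $1\cdots1$. The $\mathit{inc}_k$-label of a $k$-block is its $B_k$-label plus one, modulo $N_{k+1}$.

*Following a label.* We construct $\mathcal U$-queries $\mathrm{Get}^\theta_k(x,y)$ with the following property.

> $(*)$ In a $k$-correct word, at the first position of a $k$-block with $\theta$-label $u$, the query $\mathrm{Get}^\theta_k(x,y)$ holds iff $y=x|_u$.

Take $\mathrm{Get}^\theta_1:=\mathrm{Step}^\theta$. For the inductive step, write $G$ for $\mathrm{Get}^{B_k}_k$ and put
$$\begin{aligned}
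\gamma&:=\exists x'\exists x''\big(G(g,x')\wedge\mathrm{Step}^\theta(x',x'')\wedge\mathrm{Next}_kG(g,x'')\big),\\
\delta&:=\exists x'\big(G(g,x')\wedge\mathrm{Step}^\theta(x',y)\big),\\
\mathrm{Get}^\theta_{k+1}(x,y)&:=\exists g\Big(G(g,x)\wedge\big((\neg\mathit{last}_k\wedge(\neg M_k\vee\gamma))\ \mathcal U\ (\mathit{last}_k\wedge\delta)\big)\Big).
\end{aligned}$$

Consider a $(k+1)$-block of a $(k+1)$-correct word, with $\theta$-label $b_0\cdots b_{N-1}$, where $N=N_{k+1}$. Its $k$-blocks have the $B_k$-labels $\mathrm{bin}(0),\dots,\mathrm{bin}(N-1)$. The until can only be fulfilled at the start of the last of these blocks. By $(*)$ for $G$, the body of the query says that the subtrees $d_j:=g|_{\mathrm{bin}(j)}$ exist and satisfy
$$d_0=x,\qquad d_{j+1}=d_j|_{b_j}\quad(j<N-1),\qquad y=d_{N-1}|_{b_{N-1}}.$$
These equations imply $y=x|_{b_0\cdots b_{N-1}}$. Conversely, if $y=x|_{b_0\cdots b_{N-1}}$, then (3) provides a $g$ with $d_j=x|_{b_0\cdots b_{j-1}}$ for all $j<N$. This proves $(*)$.

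Each step uses five copies of $G$, counting the duplication in $\mathrm X$. Thus $\mathrm{Get}^\theta_k$ has size $2^{O(k)}|\theta|$.

*Comparing labels.* Let $\mathrm{Diff}_k(\theta,\theta')$ be
$$\top\ \mathcal U\ \Big(M_k\wedge\exists x\exists y\exists y'\big(y=\mathbf 0\wedge y'=\mathbf 1\wedge\mathrm{Get}^\theta_k(x,y)\wedge\mathrm{Next}_k\mathrm{Get}^{\theta'}_k(x,y')\big)\Big).$$
By (3), two strings $u,u'$ of equal length differ iff some $x$ has $x|_u=\mathbf 0$ and $x|_{u'}=\mathbf 1$. So, at the beginning of a $k$-correct word, $\mathrm{Diff}_k(\theta,\theta')$ holds iff the $\theta$-label of some $k$-block differs from the $\theta'$-label of the next one. Put
$$\theta_{k+1}:=\mathit{zero}_k\wedge\Box(M_{k+1}\leftrightarrow\mathit{zero}_k)\wedge\Diamond(\mathit{last}_k\wedge\neg{\bigcirc}\Diamond M_k).$$
A $k$-correct word is $(k+1)$-correct iff, at its beginning, $\theta_{k+1}$ is true and $\mathrm{Diff}_k(\mathit{inc}_k,B_k)$ is false. Indeed, these conditions say that the $B_k$-labels count modulo $N_{k+1}$, starting with $0\cdots0$ and ending with $1\cdots1$, and that $M_{k+1}$ marks the start of each cycle.

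*The reduction.* In a $K$-correct word, regard the $K$-blocks as rows and the positions satisfying $M_{K-1}$ as cells. Take one proposition for each tile. A test $\theta_{\mathcal T}$ of polynomial size says that each cell carries exactly one tile, that consecutive cells of a row match, and that the border is white. For a colour $c$, let the tests $\mathit{top}_c$ and $\mathit{bot}_c$ say that the current tile has top colour $c$ and bottom colour $c$, respectively. Define
$$\alpha:=\neg(\theta_1\wedge\dots\wedge\theta_K\wedge\theta_{\mathcal T})\vee\bigvee_{1\le k<K}\mathrm{Diff}_k(\mathit{inc}_k,B_k)\vee\bigvee_c\mathrm{Diff}_K(\mathit{top}_c,\mathit{bot}_c).$$

Suppose that a word refutes $\alpha$. By induction on $k$ it is $k$-correct for all $k\le K$. The falsity of the last disjunction then says that consecutive rows match, so the word encodes a tiling. Conversely, a tiling written row by row into a $K$-correct word refutes $\alpha$. The query is computable in time $2^{O(K)}\mathrm{poly}(|\mathcal T|)$, which is elementary. ∎

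**Theorem 7.8 (Complexity).** Let $Ax$ be any set of connecting principles. If $\mathsf{CS}$ is separating, then satisfiability for $\mathsf{LPLTL}^{\mathsf P}(Ax)_{\mathsf{CS}}$ is $\mathcal C(Ax)$-hard, already for one agent. If $\mathsf{CS}$ is also efficient, then satisfiability is $\mathcal C(Ax)$-complete, and derivability is complete for the complementary class.

*Proof.* Lemmas 7.4, 7.6 and 7.7 give hardness for $\mathsf{NEXP}$, $\mathsf{NEXP}^{\mathsf{NP}}$ and $\mathsf{TOWER}$. For a formula without assertions, (W1) and (W2) are vacuous. Its satisfiability is therefore ordinary temporal satisfiability, which is $\mathsf{PSPACE}$-hard [19]. The remaining claims follow from Theorems 6.5 and 5.5. ∎

**Remark 7.9.** Let $Ax$ consist of (generalize), ($\boxminus$-generalize), ($\bigcirc$-access) and ($\ominus_w$-access), and take the constant specification of Example 7.2. This logic has the internalization property by [8]. By our results it is also complete, and its satisfiability problem is $\mathsf{NEXP}^{\mathsf{NP}}$-complete.

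A constant specification in which a single constant justifies all tautologies is not efficient in the sense of Definition 6.1. Theorem 5.5 applies to it, but Theorem 6.5 does not, and we leave its complexity open.
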